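\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\ET}{\mathcal{E}_T}
\newcommand{\ES}{\mathcal{E}_S}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Number of Thresholds in the Optimal Policy of an Energy Harvesting Transmitter over a Time-Correlated Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting (EH) transmitter with a finite battery, two transmission rates and costly channel sensing is studied on a Gilbert-Elliott channel, under the discounted throughput criterion. Abad, Ercetin and G\"und\"uz showed that the optimal policy is of threshold type in the belief, but left open whether infinitely many thresholds may be needed. We prove that the number is finite for all parameter values. If the channel correlation has magnitude less than one, we bound it through an integer $K$ that is logarithmic in the inverse of the smallest nonzero loss of an action at the stationary belief. At each battery level, $3(4\mu)^K$ thresholds suffice on the whole belief interval, where $\mu$ is the number of possible arrival sizes, and $3K+1$ suffice on the countable set of beliefs generated by a given initial belief. Conversely, we construct systems with a common battery, channel and discount factor, and with $\mu=4$, in which $K$ is unbounded and $2K-O(1)$ thresholds are necessary even on such a countable set. Hence the second bound has the right order in the worst case, and no general bound depends only on the battery, the channel, the discount factor and $\mu$. For discount factors at most $1/5$, by contrast, $2\mu+6$ thresholds always suffice.
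\end{abstract}

\section{Introduction}

A wireless device powered by harvested energy has to decide when a transmission is worth its cost. If the channel has memory, past observations help with this decision, but new observations consume the same scarce energy. The resulting control problem is a partially observable Markov decision process (POMDP). Threshold policies are attractive in this setting because a short list of thresholds is easy to store and to optimize. It is therefore important to know how long the list is.

We work with the model of Abad, Ercetin and G\"und\"uz \cite{AEG}. The channel alternates between a GOOD and a BAD state according to a Markov chain. In each slot the transmitter may $i)$ wait, $ii)$ use a safe low rate, $iii)$ gamble on a high rate, or $iv)$ pay to sense the channel first. The main result of \cite[Theorem 1]{AEG} is that the optimal policy is of threshold type in the belief. Its proof shows that each action which reveals the channel state is optimal on an interval. It places no restriction on how waiting and low-rate transmission share the remaining beliefs. The authors allow for infinitely many intervals, and leave the number of thresholds as an open problem.

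In this work, we show that infinitely many thresholds never occur. Theorem~\ref{th:finite} proves this for all parameters, and gives explicit bounds when the channel correlation has magnitude less than one. These bounds involve the smallest nonzero loss of an action at the stationary belief, which we call the gap. Theorem~\ref{th:small} removes the dependence on the gap when the discount factor is at most $1/5$. Theorem~\ref{th:lower} shows that it cannot be removed in general. For every discount factor close enough to one, there is a fixed channel on which a transmitter that stores energy for only sixteen transmissions can require arbitrarily many thresholds, as the low rate and the arrival probabilities vary.

\subsection{Related Work}

In \cite[Theorem 2]{AEG} and in the conference paper \cite{AGE}, three thresholds are shown to suffice when nothing can be delivered in the BAD state. In \cite{LT}, a threshold policy is derived for a transmitter with two rates and sensing but without an energy constraint. In both settings only one action yields no observation. Convexity then limits the number of regions, as it does in the inspection model of Ross \cite{Ross}. The general model of \cite{AEG} has two such actions, and convexity does not limit how often their values cross. An EH transmitter that receives channel information in every slot is treated in \cite{KE}.

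Finite-horizon POMDP value functions are piecewise linear and convex \cite{SS}. Over an infinite horizon piecewise linearity can fail, and Sondik \cite{Sondik} obtains it under the hypothesis of finite transience. In \cite{SM}, it is proved for two special cases of a two-state replacement problem, using the known form of their optimal policies. More recently, a threshold in the time since the last observation is established in \cite{APZ} for restart problems with a single unobserved action. In \cite{KN}, several unobserved actions are allowed, and error bounds and a sufficient condition for exactness are given for finite truncations. Unlike these works, we need no hypothesis on the optimal policy and allow two competing unobserved actions. Our first step, discarding near a limit point the actions that are suboptimal at that point, is borrowed from Shapiro's turnpike theorem \cite{Shapiro}. Ties at the limit point require a further argument, and near-ties are the source of our lower bound.

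\section{System Model}

\subsection{Channel and energy harvesting models}

The model is that of \cite{AEG}. The channel state $G_t\in\{0,1\}$, with $1$ standing for GOOD, is a Markov chain with $\Pr[G_{t+1}=1\mid G_t=i]=\lambda_i$. We write $\alpha=\lambda_1-\lambda_0\in[-1,1]$ for its correlation. The amounts of energy harvested at the ends of the slots are i.i.d.\ and independent of the channel. They equal $m\in\{0,\ldots,M-1\}$ with probability $q_m$, and $\mu$ denotes the number of $m$ with $q_m>0$. The battery level lies in $\{0,\ldots,B_{max}\}$, and energy beyond $B_{max}$ is lost.

\subsection{Transmission protocol}

Let $0\le R_1<R_2$ be the two rates. A full slot of activity costs $\ET$ energy units. Sensing takes a fraction $\tau\in(0,1)$ of a slot and costs $\ES=\tau\ET$. Both costs are positive integers. There are five actions.

$i)$ \emph{Action $D$} spends and delivers nothing.

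$ii)$ \emph{Action $L$} spends $\ET$ and delivers $R_1$ bits.

$iii)$ \emph{Action $H$} spends $\ET$ and delivers $R_2G_t$ bits.

$iv)$ \emph{Action $OD$} senses the channel. In a GOOD slot it spends $\ET$ in total and delivers $(1-\tau)R_2$ bits. In a BAD slot it spends $\ES$ and delivers nothing.

$v)$ \emph{Action $OT$} senses the channel, spends $\ET$ in total, and delivers $(1-\tau)R_2$ bits in a GOOD slot and $(1-\tau)R_1$ bits in a BAD one.

All five are available at battery levels $b\ge\ET$. For $\ES\le b<\ET$ only $D$ and $OD$ are available, and $OD$ then senses without transmitting. For $b<\ES$ only $D$ is available. The actions $H$, $OD$ and $OT$ disclose $G_t$, and we call them \emph{revealing}. The actions $D$ and $L$ disclose nothing, and we call them \emph{blind}.

\section{POMDP Formulation}

Let $V(b,p)$ be the largest expected discounted number of delivered bits, with discount factor $\beta\in[0,1)$, when the battery level is $b$ and the current slot is GOOD with probability $p$. After a revealing action the belief $p$ is replaced by $\lambda_0$ or $\lambda_1$. After a blind action it is replaced by $J(p)=\lambda_0+\alpha p$. Put
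\begin{equation}
W(c,p)=\beta\sum_m q_mV(\min(c+m,B_{max}),p).
\end{equation}
The Bellman equation \cite{Puterman} reads $V(b,p)=\max_AV_A(b,p)$, with the maximum over the available actions. Here $V_D(b,p)=W(b,J(p))$, and for $b'=b-\ET\ge0$,
\begin{align}
V_L(b,p)&=R_1+W(b',J(p)),\label{eq:L}\\
V_H(b,p)&=p[R_2+W(b',\lambda_1)]+(1-p)W(b',\lambda_0),\label{eq:H}\\
V_{OD}(b,p)&=p[(1-\tau)R_2+W(b',\lambda_1)]+(1-p)W(b-\ES,\lambda_0),\\
V_{OT}(b,p)&=p[(1-\tau)R_2+W(b',\lambda_1)]+(1-p)[(1-\tau)R_1+W(b',\lambda_0)].\label{eq:OT}
\end{align}
For $\ES\le b<\ET$ we have $V_{OD}(b,p)=pW(b-\ES,\lambda_1)+(1-p)W(b-\ES,\lambda_0)$. We call $V-V_A$ the \emph{loss} of $A$. As in \cite{AEG}, $\Phi_A^b$ is the set of beliefs at which $A$ is optimal at level $b$.

The \emph{number of thresholds} $N(b)$ is the least $N$ such that $[0,1]$ can be partitioned into $N+1$ intervals, each contained in some $\Phi_A^b$. Single points count as intervals.

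If the initial belief $p_0$ is given, then all later beliefs lie in the countable set
\[
\mathcal X(p_0)=\{J^k(p):\ p\in\{p_0,\lambda_0,\lambda_1\},\ k\ge0\}.
\]
We define $N(b,p_0)$ like $N(b)$, except that the action assigned to an interval has to be optimal at $(b,p)$ only for the points $p\in\mathcal X(p_0)$ of that interval. Thus $N(b,p_0)\le N(b)$.

\section{The Structure of the Optimal Policy}

\subsection{General Case}

We first collect three elementary facts. The first is standard, see \cite{SS} and \cite[Lemma 1]{AEG}. The second reduces counting thresholds to counting the breakpoints of $V$.

\begin{lemma}\label{le:basic}
For every battery level $b$, the following hold.

$i)$ $V(b,\cdot)$ and $V_A(b,\cdot)$ are convex and Lipschitz with constant $\sup V$, which is at most $\Lambda\triangleq R_2/(1-\beta)$.

$ii)$ If $V(b,\cdot)$ is affine on an interval, then one action is optimal throughout that interval.

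$iii)$ The maximum of $V_A(b,\cdot)$ over the available revealing actions is a maximum of at most two affine functions.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:basic}.
\end{proof}

Suppose that $|\alpha|<1$. Then $J$ has the unique fixed point $p^*=\lambda_0/(1-\alpha)$, the stationary belief. Let $\mathcal B_b$ consist of $b$ and all battery levels that can be reached from $b$ with positive probability by blind actions. The \emph{gap} $\delta_b$ is the smallest nonzero loss of an available action at a state $(c,p^*)$ with $c\in\mathcal B_b$, and $\delta_b=\infty$ if there is no such loss. Ties are allowed, and $\delta_b>0$ always holds because finitely many losses are involved. Define
\begin{equation}
K_b=\min\{k\ge0:\ 2\Lambda|\alpha|^k<\delta_b\},\qquad I=\{p\in[0,1]:\ 2\Lambda|p-p^*|<\delta_b\}.
\end{equation}
Since $J(p)-p^*=\alpha(p-p^*)$, we have $J(I)\subseteq I$ and $J^{K_b}([0,1])\subseteq I$. The next lemma rules out an accumulation of thresholds at $p^*$.

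\begin{lemma}\label{le:core}
Let $|\alpha|<1$ and $c\in\mathcal B_b$. Then $V(c,\cdot)$ is affine on $I\cap[0,p^*]$ and on $I\cap[p^*,1]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:core}.
\end{proof}

\begin{theorem}\label{th:finite}
For all parameter values and every battery level $b$, the function $V(b,\cdot)$ is piecewise affine with finitely many pieces, each $\Phi_A^b$ is a finite union of closed intervals, and $N(b)<\infty$. If $|\lambda_1-\lambda_0|<1$, then for every $p_0\in[0,1]$,
\begin{equation}\label{eq:upper}
N(b)\le3(4\mu)^{K_b},\qquad N(b,p_0)\le3K_b+1.
\end{equation}
\end{theorem}
\begin{proof}
First let $|\alpha|<1$ and $K=K_b$. For $0\le k\le K$ put $I_k=J^{K-k}([0,1])$, so that $I_0\subseteq I$, $J(I_k)=I_{k-1}$ and $I_K=[0,1]$. We show by induction that all $V(c,\cdot)$ with $c\in\mathcal B_b$ are piecewise affine on $I_k$, and we bound the largest number $n_k$ of interior breakpoints. Lemma~\ref{le:core} gives $n_0\le1$.

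Up to a constant, each of $V_D(c,\cdot)$ and $V_L(c,\cdot)$ is a linear combination of at most $\mu$ functions $V(c',J(\cdot))$ with $c'\in\mathcal B_b$. On $I_k$ they therefore have at most $2\mu n_{k-1}$ breakpoints together. These points cut $I_k$ into at most $2\mu n_{k-1}+1$ cells, and $\max(V_D,V_L)$ has at most one breakpoint inside each cell. An affine function exceeds a convex function on an interval at most, so taking their maximum adds at most two breakpoints. By Lemma~\ref{le:basic}$iii)$,
\[
n_k\le(4\mu n_{k-1}+1)+4,\qquad\text{hence}\qquad n_k+2\le4\mu(n_{k-1}+2).
\]
Thus $n_K\le3(4\mu)^K$, and $N(b)\le n_K$ by Lemma~\ref{le:basic}$ii)$.

For the second bound, note that at most $3K$ points of $\mathcal X(p_0)$ lie outside $I$. Together with $I\cap[0,p^*]$ and $I\cap(p^*,1]$, these points form at most $3K+2$ disjoint intervals that cover $\mathcal X(p_0)$. On each of them a single action is optimal. Enlarging them to a partition of $[0,1]$ gives $N(b,p_0)\le3K+1$.

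Next let $|\alpha|=1$, so that $J(J(p))=p$. Regard the numbers $W(c,\lambda_0)$ and $W(c,\lambda_1)$ as constants. The values $V(c,p)$ and $V(c,J(p))$, $0\le c\le B_{max}$, then solve the Bellman equation of a finite discounted decision process in which a revealing action ends the process. Its transition probabilities do not depend on $p$, and its rewards are affine in $p$. Each of its finitely many deterministic stationary policies has a value affine in $p$, and $V(b,\cdot)$ is the maximum of these values. Lemma~\ref{le:basic}$ii)$ again gives $N(b)<\infty$.

In both cases every $V-V_A$ is continuous and piecewise affine with finitely many pieces. Its zero set $\Phi_A^b$ is therefore a finite union of closed intervals.
\end{proof}

\begin{remark}
For $|\alpha|<1$, the proof also shows that a finite memory is enough for exact optimality. Once $\max_bK_b$ blind slots have passed since the last observation, an optimal action is determined by the battery level and by the side of $p^*$ on which the belief lies. That side is determined by the last observation and the parity of its age.
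\end{remark}

\subsection{Special Case: $\beta\le1/5$}

When the future is heavily discounted, a transmitter with enough energy waits only if it is about to take a revealing action. This leads to a bound that does not involve the gap.

\begin{theorem}\label{th:small}
If $\beta\le1/5$, then $N(b)\le2\mu+6$ for every battery level $b$.
\end{theorem}
\begin{proof}
An affine function lying below a convex function touches it on a closed interval, possibly empty. For $b<\ET$ this gives $N(b)\le2$, so let $b\ge\ET$. Slot $t$ delivers at most $R_1+R_2G_t$ bits, and hence
\begin{equation}\label{eq:Dbound}
V_D(c,y)\le\sum_{t\ge1}\beta^t\big(R_1+R_2J^t(y)\big)\quad\text{for all }c,y.
\end{equation}

Suppose that $D$ is optimal at $(b,p)$, and put $p'=J(p)$. We claim that $J^t(p)\le tp'$ for $t\ge1$. If $\alpha\ge0$, this follows from $J(y)\le y+\lambda_0\le y+p'$. If $\alpha<0$, all $J^t(p)$ lie between $p$ and $p'$, so it suffices to exclude $p'<p$. In that case \eqref{eq:Dbound} would give $V_D(b,p)\le(R_1+pR_2)/4<\max(R_1,pR_2)\le V(b,p)$, a contradiction.

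Now \eqref{eq:Dbound} yields $R_1\le V_D(b,p)\le R_1/4+5p'R_2/16$, so $R_1\le5p'R_2/12$. For every $c\ge\ET$ it follows that
\[
V_D(c,p')\le R_1/4+9p'R_2/16\le p'R_2\le V_H(c,p').
\]
Also $V_L(c,p')\le V_H(c,p')$, because $R_1\le p'R_2$ and $W$ is convex in the belief. A revealing action is thus optimal at $(c,p')$.

Let $\widetilde V_D$ be obtained from the formula for $V_D(b,\cdot)$ by replacing each continuation value with the best revealing action-value. We have shown that $\widetilde V_D\le V_D(b,\cdot)$, with equality wherever $D$ is optimal. By Lemma~\ref{le:basic}$iii)$, $\widetilde V_D$ is convex with at most $\mu$ breakpoints. Hence $V(b,\cdot)$ is the maximum of $V_L(b,\cdot)$ and at most $(\mu+1)+2$ affine functions, each lying below some action-value function. Each of them touches $V(b,\cdot)$ on an interval where the corresponding action is optimal, and $L$ is optimal elsewhere. This gives $N(b)\le2(\mu+3)$.
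\end{proof}

\section{Systems with Arbitrarily Many Thresholds}

In this section we show that the gap cannot be dropped from Theorem~\ref{th:finite}. The idea is to make waiting almost optimal at two battery levels. At each of them the value function then contains a maximum of many lines, one for each possible waiting time. We tune the parameters so that the two families of lines are tangent to the same curve at interlacing points. Their difference decides between $D$ and $L$ at a third level.

\subsection{Choice of parameters}

Let $\ET=20$, $\ES=19$ and $B_{max}=320$, so that $\tau=0.95$. The index $i$ ranges over $\{6,8,15\}$. Given $\alpha\in(0,1)$, put $g_n=1+\alpha+\cdots+\alpha^{n-1}$, with $g_0=0$. We call $\theta=(\omega_6,\omega_8,\omega_{15},R_1)$ \emph{admissible} if
\[
\omega_i>0,\qquad\omega\triangleq\sum_i\omega_i<1,\qquad g_5<R_1<g_6.
\]
For small $\eps>0$ let
\begin{equation}\label{eq:fixed}
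\beta=1-\eps,\qquad\lambda_0=(1-\alpha)\eps,\qquad\lambda_1=\alpha+\lambda_0,\qquad R_2=1/\eps.
\end{equation}
Set $q_{20i}=\eps\omega_i/(\beta(1-\omega))$, and give the remaining probability to $q_0$. Then $p^*=\eps$. With $\gamma=\beta q_0=1-\eps/(1-\omega)$, we have
\begin{equation}\label{eq:W}
W(c,p)=\gamma V(c,p)+(1-\gamma)\sum_i\omega_iV(\min(c+20i,320),p).
\end{equation}

Write $v_n=V(20n,\eps)$. Let $A_n=L$ for $1\le n\le5$ and $A_n=H$ for $6\le n\le16$, and define
\[
a_n=V_{A_n}(20n,\eps)-v_{n-1},\qquad s_n=V_H(20n,\eps)-V_H(20n,0).
\]
For $n>16$ we set $v_n=v_{16}$, $s_n=s_{16}$ and $a_n=0$. The following lemma identifies $a_n$ and $s_n$ when arrivals are rare.

\begin{lemma}\label{le:limit}
Fix $\alpha\in(0,1)$ and a compact set $\Theta$ of admissible vectors. As $\eps\to0$, uniformly on $\Theta$,
\[
a_n\to\max(R_1,g_n),\qquad s_n\to g_n\qquad(1\le n\le16).
\]
Moreover, there is $\eta>0$ such that $V_A(20n,\eps)\le V_{A_n}(20n,\eps)-\eta$ for all small $\eps$, all $\theta\in\Theta$, all $1\le n\le16$ and all $A\notin\{D,A_n\}$.
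\end{lemma}
\begin{proof}
See Appendix~\ref{ap:limit}.
\end{proof}

The quantities that we tune are defined from the exact values $a_n$ and $s_n$:
\begin{align}
\chi&=\sum_i\omega_ia_{i+1}-R_1,\qquad
\kappa_n=\sum_{l=2}^n\Big(a_l-\sum_i\omega_ia_{l+i}\Big)\quad(2\le n\le16),\nonumber\\
r_n&=\frac{\alpha(1-\gamma)}{1-\gamma\alpha}\sum_i\omega_is_{n+i}\quad(n=7,8),\nonumber\\
\psi&=\omega_6(r_7-s_6)+\omega_8(s_9-r_8)+\omega_{15}(s_{16}-s_{15}),\nonumber\\
w&=\omega_6(s_7-r_7),\qquad w'=\omega_8(s_8-r_8),\qquad\sigma=\frac{\ln(w'/w)}{\ln(\gamma\alpha)}.\label{eq:defs}
\end{align}
Here $\kappa_n$ will turn out to be the advantage, at level $20n$, of spending energy over waiting for the next arrival. Likewise, $\chi$ will be the advantage of $D$ over $L$ at level $20$. The next lemma provides the required near-ties.

\begin{lemma}\label{le:tune}
There are $\alpha\in(0,1)$ and a closed ball $\Theta$ of admissible vectors such that the following hold for every sufficiently small $\eps>0$.

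$i)$ The quantities \eqref{eq:defs} are continuous on $\Theta$. Throughout $\Theta$ we have $w,w',\sigma>0$, the distance from $\sigma$ to the integers is at least $1/4$, and $\kappa_n>0$ for $n\notin\{7,8\}$.

$ii)$ For every sufficiently large integer $j$ there is $\theta\in\Theta$ such that, with $\xi=\alpha^jw\ln(\gamma\alpha)/\ln\gamma>0$,
\begin{equation}\label{eq:tuned}
\chi=(1-\gamma^\sigma)\xi,\qquad\omega_6\kappa_7=\xi,\qquad\omega_8\kappa_8=\gamma^\sigma\xi,\qquad\psi=0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:tune}.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
Let $\ET=20$, $\ES=19$ and $B_{max}=320$. There is $\alpha\in(0,1)$ with the following property. Fix any sufficiently small $\eps>0$, and fix $\beta,\lambda_0,\lambda_1,R_2$ by \eqref{eq:fixed}. Then there is a constant $C$ such that, for every large integer $j$, one can choose $R_1\in(0,6)$, an arrival distribution on $\{0,120,160,300\}$ and a belief $p_0$ for which
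\[
|K_{20}-j|\le C\qquad\text{and}\qquad N(20)\ge N(20,p_0)\ge2K_{20}-C.
\]
Each of $\Phi_D^{20}$ and $\Phi_L^{20}$ then has at least $K_{20}-C$ connected components.
\end{theorem}
\begin{proof}
Take $\alpha$ and $\Theta$ from Lemma~\ref{le:tune}, fix $\eps$ small enough for Lemmas~\ref{le:limit} and~\ref{le:tune}, and let $\theta$ satisfy \eqref{eq:tuned}. All constants below may depend on $\alpha$, $\Theta$ and $\eps$. By continuity and compactness, they can be chosen independently of $\theta$ and $j$.

\emph{Step 1: the stationary belief.} Put $Z_n=\sum_i\omega_iv_{n+i}$. By \eqref{eq:W}, $V_D(20n,\eps)=\gamma v_n+(1-\gamma)Z_n$. Lemma~\ref{le:limit} and the Bellman equation give
\begin{equation}\label{eq:stat}
v_0=Z_0,\qquad v_n=\max\{Z_n,\ a_n+v_{n-1}\}\quad(1\le n\le16).
\end{equation}
With the $a_n$ regarded as given, this system has only one solution. Indeed, suppose that one solution exceeds another by a maximum of $d>0$, and take the smallest $n$ at which this happens. If $v_n=Z_n$ in the first solution, then $d\le\omega d$. Otherwise the difference at $n-1$ is at least $d$. Both are impossible.

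Since only $D$ is available at level $0$, we have
\begin{equation}\label{eq:L20}
V_L(20,p)=R_1+V(0,p),
\end{equation}
and so $a_1=R_1$. Consider the sequence with $v_0=Z_0$ and
\begin{equation}\label{eq:incr}
v_1-v_0=R_1+\chi,\qquad v_n-v_{n-1}=a_n\quad(n\ge2),
\end{equation}
which exists because $\omega<1$. For this sequence $Z_n-Z_{n-1}=\sum_i\omega_ia_{n+i}$. Hence $v_1=Z_1$, and $v_n-Z_n=\kappa_n$ for $2\le n\le16$. As $\chi$ and all $\kappa_n$ are positive, the sequence solves \eqref{eq:stat}, and is therefore the true one.

Consequently, at belief $\eps$, action $D$ is optimal at level $20$, where $L$ has loss $\chi$. For $n\ge2$, action $A_n$ is optimal at level $20n$, where $D$ has loss $(1-\gamma)\kappa_n$. The three losses $\chi$, $(1-\gamma)\kappa_7$ and $(1-\gamma)\kappa_8$ lie between two positive constant multiples of $\alpha^j$. All other nonzero losses at multiples of $20$ are at least a positive constant. The set $\mathcal B_{20}$ contains $20$ and consists of multiples of $20$. Thus $\delta_{20}$ has order $\alpha^j$, and $K_{20}=j+O(1)$.

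\emph{Step 2: beliefs just below the stationary one.} Write $p=\eps(1-z)$, so that $J$ acts as $z\mapsto\alpha z$, and let $f_n(z)=V(20n,\eps(1-z))$. By Step 1 and Lemma~\ref{le:basic}$i)$, there is a constant $\bar z\in(0,1]$ such that, for $0\le z\le\bar z$, the only actions that can be optimal at level $20n$ are
\[
D,L\ \text{ for }n=1,\qquad D,H\ \text{ for }n=7,8,\qquad H\ \text{ for }n=6\text{ and }n\ge9.
\]
From now on $z\in[0,\bar z]$. For $n=6$ and $n\ge9$ we get $f_n(z)=v_n-s_nz$. For $n=7,8$, \eqref{eq:W} and the definition of $r_n$ give
\[
f_n(z)=\max\big\{v_n-s_nz,\ \ \gamma f_n(\alpha z)+(1-\gamma)(v_n-\kappa_n)-(1-\gamma\alpha)r_nz\big\}.
\]
In terms of $e_n(z)=f_n(z)-(v_n-\kappa_n-r_nz)$, this reads
\[
e_n(z)=\max\{\kappa_n-(s_n-r_n)z,\ \gamma e_n(\alpha z)\}.
\]
We iterate this identity. Since $e_n$ is bounded and $\kappa_n>0$,
\begin{equation}\label{eq:e}
e_n(z)=\sup_{k\ge0}\gamma^k\big(\kappa_n-(s_n-r_n)\alpha^kz\big),
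\end{equation}
where $k$ ranges over integers, as it does below.

Let $h(z)=\sum_i\omega_i(f_{i+1}(z)-f_i(z))-R_1$. Substituting the expressions for $f_n$ and using \eqref{eq:incr}, we find
\[
h(z)=(\chi-\omega_6\kappa_7+\omega_8\kappa_8)-\psi z+\omega_6e_7(z)-\omega_8e_8(z).
\]
The first two terms vanish by \eqref{eq:tuned}. Since $w'=w(\gamma\alpha)^\sigma$, \eqref{eq:e} becomes
\begin{equation}\label{eq:h}
h(z)=\sup_{k\ge0}\ell(k,z)-\sup_{k\ge0}\ell(k+\sigma,z),\qquad\ell(u,z)\triangleq\gamma^u(\xi-w\alpha^uz).
\end{equation}

Let $\Delta(z)$ be the difference $V_D-V_L$ at the state $(20,\eps(1-z))$. By \eqref{eq:L20}, $f_1-f_0=R_1+\Delta^+$, where $x^+=\max(x,0)$. Together with \eqref{eq:W}, this gives
\begin{equation}\label{eq:Delta}
\Delta(z)=\gamma\,\Delta(\alpha z)^++(1-\gamma)h(\alpha z).
\end{equation}

\emph{Step 3: the alternation.} For real $u$ put
\[
z_u=\alpha^{j-u},\qquad\varphi(u)=w\gamma^u\Big(\frac{\ln(\gamma\alpha)}{\ln\gamma}-\alpha^u\Big).
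\]
Then $\alpha z_{u+1}=z_u$ and $\ell(u',z_u)=\gamma^u\alpha^j\varphi(u'-u)$. Since $\varphi'(u)=w\gamma^u|\ln(\gamma\alpha)|(\alpha^u-1)$, the function $\varphi$ is strictly increasing for $u<0$ and strictly decreasing for $u>0$. Hence there is a constant $c_1>0$ with $\varphi(u)\le\varphi(0)-c_1$ whenever $|u|\ge1/4$. By \eqref{eq:h} and Lemma~\ref{le:tune}$i)$, for integers $k\ge0$ and arguments in $[0,\bar z]$,
\begin{equation}\label{eq:signs}
h(z_k)\ge c_1\gamma^k\alpha^j,\qquad h(z_{k+\sigma})\le-c_1\gamma^{k+\sigma}\alpha^j.
\end{equation}

The first inequality and \eqref{eq:Delta} show that $\Delta(z_k)>0$ for $k\ge1$. For the other points, put $y_k=\gamma^{-k}\alpha^{-j}\Delta(z_{k+\sigma})$. By \eqref{eq:Delta} and \eqref{eq:signs}, $y_{k+1}\le y_k^+-c_2$ for a constant $c_2>0$. Also $y_0\le c_3$ for a constant $c_3>0$, because $\Delta$ is Lipschitz and both $\Delta(0)=\chi$ and $z_\sigma$ are $O(\alpha^j)$. Therefore $y_k<0$ for every $k>c_3/c_2$ with $z_{k+\sigma}\le\bar z$.

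It follows that, for some constant $C'$ and all integers $C'\le k\le j-C'$, action $D$ is the only optimal action at $z_k$ and action $L$ is the only optimal action at $z_{k+\sigma}$. As $\sigma$ is bounded and is not an integer, these points contain an increasing sequence of length $2j-O(1)$ along which $D$ and $L$ alternate.

Finally, the belief $\lambda_0$ corresponds to $z=\alpha$, so the points $z_k$ lie on its orbit under $J$. The points $z_{k+\sigma}$ lie on the orbit of $p_0=\eps(1-\alpha^{\lceil\sigma\rceil-\sigma})$, provided that $C'\ge\lceil\sigma\rceil$. All the corresponding beliefs thus belong to $\mathcal X(p_0)$, and the theorem follows.
\end{proof}

For these systems $2K_{20}-C\le N(20,p_0)\le3K_{20}+1$. With the channel, $\beta$ and $R_2$ fixed by \eqref{eq:fixed}, the worst-case value of $N(b,p_0)$ over systems with gap at least $\delta$ therefore has order $\log(1/\delta)$ as $\delta\to0$. Since $\theta$ stays in a compact set, $N(b)$ is not even a locally bounded function of the parameters.

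\section{Conclusions}

We studied the number of belief thresholds that an EH transmitter with two rates and costly sensing needs under the discounted criterion. The number is always finite, so the infinitely many alternating regions allowed for in \cite{AEG} do not occur. It is at most $2\mu+6$ for $\beta\le1/5$, whereas for every $\beta$ close enough to one it is unbounded for a fixed battery and a suitable fixed channel. A policy search with a number of thresholds chosen from the battery, the channel and the discount factor alone can therefore miss the exact optimum. For $|\alpha|<1$, the worst-case count on the beliefs generated by a given initial belief is linear in $K_b$. On the whole belief interval our lower bound is linear in $K_b$ and our upper bound is exponential, and we have not determined the true growth.

\appendices

\section{Proof of Lemma \ref{le:basic}}\label{ap:basic}
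\begin{proof}
$i)$ Fix a policy that maps observed histories to actions. Conditioning on $G_0$ shows that its value is affine in $p$. Its values at $p=0$ and $p=1$ lie in $[0,\sup V]$, so its slope has magnitude at most $\sup V$. Both $V$ and $V_A$ are suprema of such functions.

$ii)$ We may assume that the interval has an interior point. Let $A$ be optimal there. On the interval, $V_A-V$ is convex and nonpositive, and it vanishes at an interior point. It therefore vanishes identically.

$iii)$ The revealing action-values are affine in $p$. The difference $V_{OT}-V_{OD}$ is a constant multiple of $1-p$, so one of these two functions dominates the other on $[0,1]$.
\end{proof}

\section{Proof of Lemma \ref{le:core}}\label{ap:core}
\begin{proof}
Every loss is $2\Lambda$-Lipschitz in $p$. Hence an action that is suboptimal at $(c,p^*)$, with $c\in\mathcal B_b$, is suboptimal at $(c,p)$ for all $p\in I$. For $p^*+x\in I$, put $u_c(x)=V(c,p^*+x)-V(c,p^*)$. Then
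\begin{equation}\label{eq:u}
u_c(x)=\max_{A\text{ optimal at }(c,p^*)}\{V_A(c,p^*+x)-V_A(c,p^*)\}.
\end{equation}
For a revealing action, the term in braces is a constant times $x$. For a blind action, it is $\beta$ times an average of terms $u_{c'}(\alpha x)$ with $c'\in\mathcal B_b$, and the weights do not depend on $x$.

Fix $a\in[0,1]$, and let $d$ be the supremum of $|u_c(ax)-au_c(x)|$ over $c\in\mathcal B_b$ and $p^*+x\in I$. It is finite. Compare \eqref{eq:u} at $ax$ with $a$ times \eqref{eq:u} at $x$. The revealing terms coincide. The blind terms differ by at most $\beta d$, because $J(I)\subseteq I$. Thus $d\le\beta d$, and $d=0$. We conclude that $u_c(ax)=au_c(x)$ for all $a\in[0,1]$, so $u_c$ is linear on each side of zero.
\end{proof}

\section{Proof of Lemma \ref{le:limit}}\label{ap:limit}
\begin{proof}
Write $v(b)=V(b,\eps)$. All bounds and all $o(1)$ terms below are uniform in $b$ and in $\theta\in\Theta$.

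\emph{Boundedness.} Under any policy, the expected discounted energy spent is at most the initial charge plus the expected discounted harvest. This is at most $320+300(1-q_0)/\eps$, which is bounded as $\eps\to0$. Every action other than $D$ costs at least $19$ units. The expected discounted number of such actions is therefore at most a constant $T$. In particular $V\le T/\eps$, and $V$ is $(T/\eps)$-Lipschitz.

Let the initial belief be $p\le\eps$, and let $\nu$ be the first slot in which a revealing action finds the channel GOOD. Up to and including slot $\nu$ the belief is at most $\eps$, so $\mathbb E[\beta^\nu]\le\eps T$. Before $\nu$, each action other than $D$ delivers at most $R_1<6$ bits. Hence
\begin{equation}\label{eq:C0}
V(b,p)\le6T+\eps T\,(1+T)/\eps\triangleq C_0\qquad(p\le\eps).
\end{equation}

\emph{The value at $\lambda_0$.} Let $d$ be the supremum of $V(b,p)-v(b)$ over $b$ and $p\le\eps$. For a blind action, $V_A(b,p)-V_A(b,\eps)\le\beta d$. For a revealing action, $V_A(b,\cdot)$ is affine with slope at least $-C_0$, because $V_A(b,1)\ge0$ and $V_A(b,0)\le C_0$. Thus $d\le\max(\beta d,C_0\eps)$, which gives $d\le C_0\eps$. In the other direction, $V\ge V_D$ and \eqref{eq:W} imply
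\[
V(b,\lambda_0)\ge\gamma^kV(b,J^k(\lambda_0))\ge\gamma^k(v(b)-T\alpha^k).
\]
Letting $\eps\to0$ and then $k\to\infty$, we obtain $V(b,\lambda_0)=v(b)+o(1)$.

\emph{The value at $\lambda_1$.} Let $n=\lfloor b/20\rfloor$. Using $H$ in the first $n$ slots shows that
\[
\eps V(b,\lambda_1)\ge\sum_{t<n}\beta^t\lambda_1^{t+1}=\alpha g_n+o(1).
\]
Let $U$ be the index of the first BAD slot, so that $\Pr[U>t]=\lambda_1^{t+1}$. From slot $U$ on, any policy earns at most $C_0$ in expectation, by the Markov property and \eqref{eq:C0} with $p=0$. Before slot $U$ it transmits at most $\min(U,n)$ times if no energy arrives, and at most $U$ times otherwise. Given $U$, such an arrival has probability at most $(1-q_0)U$. Since $\lambda_1\to\alpha<1$,
\[
\eps V(b,\lambda_1)\le\mathbb E[\min(U,n)]+(1-q_0)\mathbb E[U^2]+\eps C_0=\alpha g_n+o(1).
\]

\emph{The action-values.} By \eqref{eq:W}, both $W(c,\eps)$ and $W(c,\lambda_0)$ equal $v(c)+o(1)$, while $\eps W(c,\lambda_1)=\alpha g_{\lfloor c/20\rfloor}+o(1)$. As $1+\alpha g_{n-1}=g_n$, \eqref{eq:H} gives $s_n\to g_n$. For $n=\lfloor b/20\rfloor\ge1$, the values \eqref{eq:L}--\eqref{eq:OT} at $(b,\eps)$ are, up to $o(1)$,
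\begin{equation}\label{eq:table}
\begin{aligned}
L&:\ R_1+v(b-20),&\qquad OT&:\ g_n-0.95+0.05R_1+v(b-20),\\
H&:\ g_n+v(b-20),&OD&:\ g_n-0.95+v(b-19).
\end{aligned}
\end{equation}
At $b=19$ the value of $OD$ is $v(0)+o(1)$. On $\Theta$ we have $R_1<6$, and $|R_1-g_n|$ is bounded away from zero. The remaining assertions of the lemma therefore follow once we show that
\begin{equation}\label{eq:spare}
v(20n+1)\le v(20n)+0.8+o(1)\qquad(0\le n\le15).
\end{equation}

\emph{Proof of \eqref{eq:spare}.} By compactness and \eqref{eq:C0}, it is enough to consider a limit of $(\theta,v)$ along a sequence $\eps\to0$. We denote the limit by the same letters. By \eqref{eq:W}, $v(b)$ is the maximum of
\[
Z(b)=\sum_i\omega_iv(\min(b+20i,320))
\]
and of the limiting values, listed above, of the available actions other than $D$. Let
\[
d=\max\{v(20n+l)-v(20n)-0.8\,l:\ 0\le n\le15,\ 0\le l\le20\}.
\]
Suppose that $d>0$, and take a maximizer with $n$ smallest. Then $l\ge1$. Put $b=20n+l$, so that $v(b)-v(20n)=d+0.8\,l$. We rule out each way in which $v(b)$ can be attained.

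Suppose first that $v(b)=Z(b)$. If $n+i\le15$, the values indexed by $i$ in $Z(b)$ and $Z(20n)$ differ by at most $d+0.8\,l$. Otherwise both equal $v(320)$. Since $v(20n)\ge Z(20n)$, we get $d+0.8\,l\le\omega(d+0.8\,l)$, which is impossible.

Next let $l=20$. If $v(b)$ is attained by $L$, $H$ or $OT$, then $v(b)-v(20n)\le16$. If it is attained by $OD$, then $v(b)-v(20n)\le16-0.95+d+0.8$. Both bounds are less than $d+16$.

Finally let $l\le19$. If $n=0$, the only remaining possibility is $OD$ at $b=19$, which gives $v(b)=v(0)$ and is thus excluded. Let $n\ge1$. If $v(b)$ is attained by $L$, $H$ or $OT$, the same action at level $20n$ shows that $v(b)-v(20n)\le v(b-20)-v(20n-20)$. Then $(n-1,l)$ is also a maximizer, contrary to the choice of $n$. If it is attained by $OD$, comparison with $H$ at level $20n$ gives
\[
v(b)-v(20n)\le-0.95+v(b-19)-v(20n-20)\le-0.95+d+0.8(l+1)<d+0.8\,l.
\]
Hence $d\le0$, which proves \eqref{eq:spare}.
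\end{proof}

\section{Proof of Lemma \ref{le:tune}}\label{ap:tune}
\begin{proof}
A bar denotes the result of substituting in \eqref{eq:defs} the limiting values
\[
a_n=R_1\ (n\le5),\qquad a_n=g_n\ (6\le n\le16),\qquad s_n=g_n\ (n\le16),\qquad r_n=0,\qquad\gamma=1.
\]
Let $F=(\chi,\kappa_7,\kappa_8,\psi)$. Then $\bar F$ is an affine function of $\theta$, and its coefficients are polynomials in $\alpha$. At $\alpha=1$, where $g_n=n$,
\begin{align*}
\bar\chi&=7\omega_6+9\omega_8+16\omega_{15}-R_1,&\bar\kappa_7&=4R_1+13-63\omega_6-75\omega_8,\\
\bar\psi&=-6\omega_6+9\omega_8+\omega_{15},&\bar\kappa_8-\bar\kappa_7&=8-14\omega_6-16\omega_8.
\end{align*}
The equations $\bar\kappa_7=\bar\kappa_8=\bar\psi=0$ are equivalent to
\[
\omega_8=\frac{4-7\omega_6}{8},\qquad\omega_{15}=\frac{111\omega_6-36}{8},\qquad R_1=\frac{196-21\omega_6}{32},
\]
and under them $32\bar\chi=7097\omega_6-2356$. So $\bar F$ has exactly one zero,
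\[
\theta^\circ=\frac1{7097}(2356,\ 1487,\ 753,\ 41923),
\]
and its linear part is invertible. At this zero $\omega=4596/7097<1$ and $5<R_1<6$. Furthermore,
\[
\frac{\bar w'}{\bar w}=\frac{11896}{16492}<1,\qquad(\bar\kappa_2,\ldots,\bar\kappa_8)=\frac1{7097}(8205,\ 12567,\ 13086,\ 9762,\ 3254,\ 0,\ 0).
\]
The increments $\bar\kappa_n-\bar\kappa_{n-1}$ equal $9-15\omega_6$ for $n=9$, $10-16\omega_6$ for $n=10$, and $n$ for $11\le n\le16$. All of them are positive. Thus $\bar\kappa_n>0$ for $n\notin\{7,8\}$.

For $\alpha$ close to $1$, the linear part $P$ of $\bar F$ remains invertible. The zero $\theta^\circ(\alpha)$ is continuous in $\alpha$, is admissible, and retains the strict inequalities above. At this zero, $\bar\sigma=\ln(\bar w'/\bar w)/\ln\alpha$ is continuous in $\alpha$ and tends to $+\infty$ as $\alpha\uparrow1$. Fix such an $\alpha<1$ for which $\bar\sigma$ is a positive integer plus $1/2$. Let $\Theta$ be a closed ball of radius $\varrho>0$ about $\theta^\circ=\theta^\circ(\alpha)$. We take it so small that admissibility and the strict inequalities hold on it, and $\bar\sigma$ stays within $1/8$ of its value at the center.

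For fixed $\eps$, every step of value iteration is continuous in $\theta$, and the iteration converges uniformly. Hence $a_n$ and $s_n$ are continuous in $\theta$. By Lemma~\ref{le:limit}, and since $\gamma\to1$, all quantities in \eqref{eq:defs} converge uniformly on $\Theta$ to their barred versions as $\eps\to0$. This proves part $i)$, and also gives $\|P^{-1}(F-\bar F)\|\le\varrho/2$ on $\Theta$ for small $\eps$.

Fix such an $\eps$, and define the continuous function
\[
Y_j(\theta)=\xi\cdot(1-\gamma^\sigma,\ 1/\omega_6,\ \gamma^\sigma/\omega_8,\ 0).
\]
It tends to zero uniformly on $\Theta$ as $j\to\infty$, so $\|P^{-1}Y_j\|\le\varrho/2$ for large $j$. The continuous map
\[
\theta\mapsto\theta-P^{-1}\big(F(\theta)-Y_j(\theta)\big)=\theta^\circ-P^{-1}\big(F(\theta)-\bar F(\theta)-Y_j(\theta)\big)
\]
then sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point. At that point $F=Y_j$, which is \eqref{eq:tuned}.
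\end{proof}

\end{document}
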